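# Cure by Addition: Optimal Budgets for Balancing Spurious Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept-aware intervention fights spurious correlations by adding concept images to the training examples of each class. It never removes a concept, and what it adds does not depend on the individual image. We ask whether this can hide the label from the spurious attributes entirely, so that no model can exploit them, and at what cost. For $K$ classes and $m$ weakly dependent attributes, we prove that $\Theta(\min\{K,\log(m/\varepsilon)\})$ insertions per concept are necessary and sufficient for balance within $\varepsilon$ in total variation. If only co-occurrences up to a fixed order $D$ are known, the budget at constant accuracy is $m^{1/(2D+2)}$, up to a factor $\sqrt{\log m}$. The upper bounds come from a high-dimensional counterpoint to Cramér's theorem. Every random vector with Poincaré constant $\kappa$ can be completed by *independent* noise to within $\varepsilon$ of a Gaussian of variance $O(\kappa\log(m/\varepsilon))$. This order is optimal, and the result covers all log-concave distributions.

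## 1 Introduction

A classifier that usually sees cats on beds may learn to look for the bed. The DISC method of Wu, Yuksekgonul, Zhang and Zou (2023) responds by mixing pictures of beds into the dog images. Its guarantee is for linear least squares in a Gaussian model with a fixed number of spurious concepts, and states that it improves on empirical risk minimization. Its purpose is broader: to leave a deep model no shortcut when many spurious attributes coexist.

Equal concept frequencies do not achieve this. Suppose that 90% of cats and 10% of dogs appear with a bed. Adding a bed to a random 80% of the dogs equalizes the averages. However, 8% of the dogs now have two beds, and no cat does. To protect every model, the *joint distribution* of all $m$ attributes must agree across classes.

There are two elementary remedies. We can bury the attributes in label-independent noise, which takes at least order $\sqrt m$ insertions per concept. Or we can give each image one attribute pattern from every other class, which takes $K-1$ insertions per concept. We call the latter the *swap*.

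**Cure by Addition.** We show that a logarithmic budget suffices for any number of classes. Each class is moved to the same rounded Gaussian law, using only its own statistics. By Cramér's theorem, an independent sum is exactly Gaussian only if each summand is. We prove that, up to exponentially small error, every law with a Poincaré inequality is such a summand.

Our **contributions** are:

- We construct the completing noise explicitly, with variance of optimal order (Theorem 1).
- We determine the insertion budget, and how it falls as higher-order statistics are discovered (Theorems 2 and 3).
- We deduce that any accurate model trained on the cured data approximates the invariant predictor, and that noisy concept scores suffice to compute a cure (Corollaries 1 and 2).

## 2 Related Work

**Curing Spurious Bias.** Making the nuisance independent of the label is an established goal (Puli et al., 2022; Makar et al., 2022). Those methods reweight or regenerate examples using instance-level nuisance values, and the weights can be exponential in $m$. Concept erasure (Belrose et al., 2023) needs a representation from which concepts can be subtracted. Augmentation methods (Yao et al., 2022; Luo et al., 2026) are closer to our setting, and Ma et al. (2026) analyze how to allocate synthetic data among group–label cells. Li et al. (2023) observe that suppressing one shortcut can amplify another. We know of no earlier budget bounds for balancing by addition alone.

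**Shaping a Law by Independent Noise.** Kagan et al. (1999) find the least variance needed to symmetrize one Bernoulli variable. Pomatto et al. (2020) create stochastic dominance with independent noise. In one dimension, Cramér's (1936) theorem is known to be only logarithmically stable (Sapogov, 1951; Maloshevskii, 1968). Theorem 1 shows that this instability occurs for every Poincaré law, and that the dimension costs only a logarithm.

**Gaussian Approximation.** Fathi (2021) obtains fast Gaussian approximation for Poincaré laws that already match Gaussian moments. Our task is to create the match. Polynomial perturbations of a Gaussian go back to Cornish and Fisher (1938). We combine them with four known tools:

- the cumulant expansion of Barbour (1986);
- the iterated integration by parts of Nourdin and Peccati (2010);
- Appell polynomials under a Poincaré inequality, as in Liu and Li (2022);
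- the passage from Stein identities to Fisher information (Ledoux et al., 2015).

Related cumulant bounds appear in the proof of the KLS conjecture by Bizeul, Klartag and Lehec (2026). The new step is to solve for the perturbation to order $\log m$ with dimension-free bounds.

## 3 Method

### 3.1 Problem Formulation

An example has invariant content $Z$, a label $Y\in[K]$, and a spurious pattern $S\in\{0,1\}^m$. Given $(Z,Y)$, the pattern has law $P_Y$. The image is $\rho(Z,S)$, where $\rho$ is an arbitrary measurable map. Inserting $T_i$ copies of each concept $i$ produces $\rho(Z,S+T)$.

**Definition 1 (Additive cure).** A cure with *budget* $b$ is a family of laws $Q_y$ on $\{0,\dots,b\}^m$. An example of class $y$ receives an independent $T\sim Q_y$. The cure is *$\varepsilon$-balanced* if
$$\mathrm{TV}(P_y*Q_y,\;P_{y'}*Q_{y'})\le\varepsilon\qquad\text{for all }y,y'.$$
A rule for choosing the cure has *order $D$* if it depends on the $P_y$ only through their moments of order at most $D$.

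Matching concept frequencies has order 1. Fractional insertions give no extra power, because $S+\lfloor T\rfloor=\lfloor S+T\rfloor$.

### 3.2 Discovering and Cancelling Cumulants

Let $\Gamma_j(X)$ be the $j$-th cumulant tensor of $X$. The letters $G,G',G''$ denote independent standard Gaussian vectors.

**Observation 1 (Cancellation).** Cumulants add under independent sums. To make $X+T$ nearly Gaussian, we should give $T$ the negatives of the higher cumulants of $X$.

We realize these cumulants by a polynomial map $\Phi_t(g)=g+\sum_{n=2}^Dt^nv_n(g)$, solved order by order in a formal parameter $t$. Each correction disturbs the cumulants only at higher orders in $t$.

> **Algorithm 1: Gaussian completion of $X$ at scale $\sigma$ and order $D$**
>
> 1. **Discover.** Put $\tilde X=\sqrt2\,(X-\mathbb EX)/\sigma$ and compute $\Gamma_2(\tilde X),\dots,\Gamma_D(\tilde X)$.
> 2. **Solve.** Choose $v_2,\dots,v_D$ by the recursion (7), so that for all $j\ge2$
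> $$\Gamma_j(\Phi_t(G))\equiv \mathbf 1_{j=2}\,I-t^j\,\Gamma_j(\tilde X)\pmod{t^{D+1}}.$$
> 3. **Cure.** Output $T=-\mathbb EX+\frac{\sigma}{\sqrt2}\big(\Phi_1(G)+G'\big)$.

For binary attributes we first add Gaussian noise to $S$. We then round the total noise and shift it to be nonnegative.

## 4 Theoretical Analysis

**General Assumptions.** A random vector $X$ has Poincaré constant at most $\kappa$ if $\operatorname{Var}f(X)\le\kappa\,\mathbb E|\nabla f(X)|^2$ for all smooth $f$. We call $S$ *$\kappa$-regular* if $S+\sqrt\tau\,G$ has Poincaré constant at most $\kappa$ for some $\tau\in[0,\kappa]$. This is our notion of weak dependence.

Independent binary attributes are $O(1)$-regular. Attributes with *arbitrary* dependence and at most $r$ present per image are $e^4r$-regular (Appendix A).

Throughout, $c,C>0$ are universal constants, $0<\varepsilon\le1/4$, and $L=\log(2m/\varepsilon)$.

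**Theorem 1 (Gaussian completion).** *Let $X\in\mathbb R^m$ have Poincaré constant at most $\kappa$, and let $\sigma>0$ and $D\ge1$. Algorithm 1 uses the moments of $X$ up to order $D$ and $(2mD)^{O(D)}$ arithmetic operations. Its output $T$ is independent of $X$ and satisfies*
$$\mathrm{TV}(X+T,\;\sigma G)\le\sqrt m\left(\frac{240\,\kappa D}{\sigma^2}\right)^{(D+1)/2}.\tag{1}$$
*For a suitable $D$, the distance is at most $3\sqrt m\,e^{-\sigma^2/(1800\kappa)}$.*

*Conversely, if $X$ is uniform on $[-1,1]^m$, then every independent $T$ satisfies*
$$\mathrm{TV}(X+T,\;\sigma G)\ge c\min\{1,\sqrt m\,e^{-\pi^2\sigma^2/2}\}.$$

Isotropic log-concave laws have universally bounded Poincaré constants (Bizeul et al., 2026, Theorem 1.1). Hence **every log-concave vector with covariance $\Sigma$ can be completed by independent noise to within $\varepsilon$ of $\mathcal N(0,CL\,\Sigma)$**. The cube shows that the factor $L$ is needed.

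**Theorem 2 (Sufficient budget).** *Let $\kappa,D\ge1$. There is a law $\nu$ on $\mathbb Z^m$, depending only on $(m,\kappa,D,\varepsilon)$, with the following property. For every $\kappa$-regular $P$ on $\{0,1\}^m$, the moments of $P$ up to order $D$ determine a law $Q$ on $\{0,\dots,b\}^m$ such that $\mathrm{TV}(P*Q,\nu)\le\varepsilon$, where*
$$b\le C\sqrt{\kappa DL}\;(m/\varepsilon^2)^{1/(2D+2)}.$$
*In particular, $D=\lceil L\rceil$ gives $b\le C\sqrt\kappa\,L$.*

**Theorem 3 (Necessary budget).**

*(a) For all $K$ and $m$, there are $K$ laws with independent attributes for which every $\varepsilon$-balanced cure has $b\ge c\min\{K,L\}-C$. This holds even if the only constraints are $T\ge0$ and $\sum_iT_i\le bm$.*

*(b) Let $D\ge0$. Suppose an order-$D$ rule with budget $b$ is $\varepsilon$-balanced for every pair of $C$-regular laws. Then*
$$(2b+1)^{2D+2}\ge\tfrac1{64}\lfloor m/(D+1)\rfloor.$$

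*(c) Let $r\le m$ be a power of two. There are $r$ laws, with at most $r$ attributes present per image, for which every $\varepsilon$-balanced cure has $b+1\ge\sqrt r/2$.*

The swap is exactly balanced, since every class ends with the law $P_1*\cdots*P_K$. Combining it with Theorems 2 and 3(a), the optimal budget for $C$-regular attributes is
$$\Theta\big(\min\{K,\ \log(m/\varepsilon)\}\big),$$
up to an additive constant. Part (c) shows that the power $\sqrt\kappa$ cannot be improved. For many classes and constant $\varepsilon$, the value of discovery is as follows.

| Statistics used | Budget per concept |
|---|---|
| None | $\Omega(\sqrt m)$ |
| Concept frequencies | $\tilde\Theta(m^{1/4})$ |
| Co-occurrences up to a fixed order $D$ | $\tilde\Theta(m^{1/(2D+2)})$ |
| Co-occurrences up to order $\lceil L\rceil$, or the full laws | $\Theta(\log m)$ |

We now turn to prediction. Let $\eta(z)=\mathbb E[e_Y\mid Z=z]$ be the invariant predictor. A model $f$ outputs a probability vector and incurs the loss $\frac12|f-e_Y|^2$. Write $\mathrm{dev}(f)=\frac12\mathbb E|f-\eta(Z)|^2$.

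**Corollary 1 (Any model).** *Cure each class by Theorem 2. Let $f$ be any model whose risk on the cured distribution exceeds that of $\eta(Z)$ by at most $\Delta$. Consider a test domain with the same law of $(Z,Y)$.*

*(i) Suppose the test pattern is $\kappa$-regular, independent of $(Z,Y)$, and cured by Theorem 2. Then $\mathrm{dev}(f)\le\Delta+3\varepsilon$ on the test domain.*

*(ii) Suppose $\kappa\ge r$ and the test pattern has at most $r$ attributes, chosen adversarially given $(Z,Y)$. After inserting noise from one fixed law with the same budget, $\mathrm{dev}(f)\le\sqrt{2(\Delta+2\varepsilon)}+\varepsilon$.*

Neither test-time insertion uses the label.

**Corollary 2 (No attribute annotations).** *Suppose we observe only concept scores $S+\xi$. Here $\xi$ is centered, $\kappa$-regular and independent of $S$, with the same unknown law in every class. From $(2mD)^{O(D)}/(\varepsilon^2\beta)$ scores of a class, we can compute its cure with probability at least $1-\beta$. The conclusion of Theorem 2 holds, with a common target that depends also on the law of $\xi$.*

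Appendix B proves Theorem 1, and Appendix C proves the remaining statements.

## 5 Conclusion and Discussions

Class-level addition can remove the label information in many coexisting spurious attributes at logarithmic cost. With many classes, that cost is unavoidable. Rules that use only co-occurrences of bounded order must pay polynomially more.

**Limitations.** We model mixup as addition of concept counts. We assume that the listed concepts are spurious, and that they are independent of the content within a class. Corollary 1 inserts concepts at test time as well. The algorithm is polynomial for budget $m^a$ with any fixed $a>0$ and fixed $\kappa,\varepsilon$, but quasi-polynomial at the optimal budget. For few classes, the swap is already optimal up to constants. We report no experiments.

**Future Works.** It remains open whether the logarithmic budget can be reached with polynomial time and data, and how the budget depends jointly on $K$ and a growing $\kappa$.

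## Appendix A: Notation and Assumptions

**Clarification on the assumptions.** We use four standard facts about Poincaré constants.

- The constant of a product law is the maximum over its factors.
- Constants are subadditive under independent sums.
- Multiplying a density by a function with values in $[\frac12,\frac32]$ costs at most a factor 3.
- A finite constant $\kappa$ gives each coordinate exponential tails at scale $\sqrt\kappa$.

We also use the following result of Bardet et al. (2018). If $|S|\le R$, then $S+\sqrt\tau G$ has Poincaré constant at most $\tau e^{4R^2/\tau}$. These facts give the examples in Section 4. They also show that $S+\sqrt\kappa G$ has constant at most $2\kappa$ whenever $S$ is $\kappa$-regular.

**Tensors.** We write $|A|$ for the Euclidean norm of the entries, and $A(e_i)$ for $A$ with its first index fixed to $i$. For random tensors, $\|A\|_2=(\mathbb E|A|^2)^{1/2}$.

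Splitting the indices of $A$ into two nonempty sets turns it into a matrix. Let $\|A\|$ be the largest operator norm over all such splits. Symmetrizing indices does not increase $\|A\|$, and $|A(e_i)|\le\|A\|$.

## Appendix B: Proof of Theorem 1

### B.1 Two lemmas

**Lemma 1.** *Contract tensors $A$ and $B$ along a nonempty set $J$ of indices, leaving at least one free index in each. The result has norm at most $\|A\|\|B\|$.*

*Proof.* Split the free indices into nonempty sets $I$ and $O$. After exchanging $I$ and $O$ if necessary, $A$ has an index in $I$ and $B$ has an index in $O$. View $A$ as a map from its indices $I_A$ to $O_A\cup J$, and $B$ as a map from $I_B\cup J$ to $O_B$. All four sets are nonempty. The contraction is the composition $(\mathrm{Id}\otimes B)(A\otimes\mathrm{Id})$. ∎

**Lemma 2.** *Let $X$ be centered with Poincaré constant at most $s^2$, and put $c_l=\Gamma_{l+1}(X)/l!$. Then $\|c_l\|\le s^{l+1}$ for $l\ge1$. Moreover, for smooth $F$ with bounded derivatives,*
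$$\Big|\mathbb E[X_iF(X)]-\sum_{l=1}^{D-1}\langle c_l(e_i),\mathbb E\nabla^lF(X)\rangle\Big|\le s^{D+1}\|\nabla^DF(X)\|_2.\tag{2}$$

*Proof.* Let $\Psi(u)=\log\mathbb Ee^{u\cdot X}$. Define symmetric polynomial tensors $A_l$ by the formal series
$$e^{u\cdot x-\Psi(u)}=\sum_{l\ge0}\langle A_l(x),u^{\otimes l}\rangle.$$
Comparing coefficients gives, for every symmetric $l$-tensor $B$,
$$\mathbb E\nabla^j\langle A_l,B\rangle=\mathbf 1_{j=l}B,\qquad \mathbb E[X\otimes A_l]=c_l.\tag{3}$$
These two identities require only finite moments.

If $\mathbb E\nabla^jR=0$ for all $0\le j<l$, then $l$ applications of the Poincaré inequality give $\|R\|_2\le s^l\|\nabla^lR\|_2$. Apply this with $l=D$ to
$$R=F-\sum_{j<D}\langle A_j,\mathbb E\nabla^jF\rangle.$$
The left side of (2) equals $|\mathbb E X_iR|$, and $\|X_i\|_2\le s$. This proves (2).

The same inequality gives $\|\langle A_a,B\rangle\|_2\le s^a|B|$. Hence $C_{ab}=\mathbb E[A_a\otimes A_b]$ has operator norm at most $s^{a+b}$ between its two groups of indices. As formal series,
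$$\Psi(u+w)-\Psi(u)-\Psi(w)=\log\Big(1+\sum_{a,b\ge1}C_{ab}(u^{\otimes a},w^{\otimes b})\Big).$$
The part of bidegree $(a,b)$ on the left is $\Gamma_{a+b}/(a!\,b!)$. On the right it is a combination of tensor products of the operators $C_{a'b'}$, restricted to symmetric tensors. Its operator norm is therefore at most $s^{a+b}$ times the coefficient of $x^ay^b$ in
$$-\log\Big(1-\frac{xy}{(1-x)(1-y)}\Big)=-\log(1-x-y)+\log(1-x)+\log(1-y).$$
For $a,b\ge1$ this coefficient is $(a+b-1)!/(a!\,b!)$. Thus $\|\Gamma_n\|\le(n-1)!\,s^n$. ∎

### B.2 Constructing the noise

**Proposition 1.** *Let $c_l$, for $1\le l<D$, be any symmetric $(l+1)$-tensors with $\|c_l\|\le s^{l+1}$. Put $\delta=s\sqrt D$ and suppose $4e\delta\le1$. There are a polynomial map $\Phi$ and tensor-valued polynomials $O_1,\dots,O_D$ such that, writing $\Phi=\Phi(G)$,*
$$\mathbb E[\Phi_iF(\Phi)]=\mathbb E\partial_iF(\Phi)-\sum_{l=1}^{D-1}\langle c_l(e_i),\mathbb E\nabla^lF(\Phi)\rangle+\sum_{k=1}^D\mathbb E\langle O_k(G)(e_i),\nabla^kF(\Phi)\rangle\tag{4}$$
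*for every $i$ and every smooth $F$ with bounded derivatives. Moreover,*
$$\sum_{k}\sqrt{k!}\,\|O_k(G)(e_i)\|_2\le\tfrac1{16}(4e\delta)^{D+1}.$$

*Proof.* **Step 1 (Calculus).** Define the Hermite tensors by $e^{u\cdot g-|u|^2/2}=\sum_j\langle H_j(g),u^{\otimes j}\rangle/j!$. A tensor-valued polynomial has a unique expansion
$$R=\sum_j\langle[R]_j,H_j\rangle,$$
where $[R]_j$ is symmetric in the $j$ indices paired with $H_j$. Let
$$\mathcal DR=\sum_{j\ge1}\langle[R]_j,H_{j-1}\rangle,$$
which has one more free index than $R$. Gaussian integration by parts gives $\mathbb E[R\varphi]=\mathbb ER\,\mathbb E\varphi+\mathbb E[\mathcal DR\cdot\nabla\varphi]$.

For a vector field $v$, put $(R\star v)_{\dots b}=\sum_a(\mathcal DR)_{\dots a}\,\partial_av_b$. If $\Phi(g)=g+v(g)$ and $R$ has $l+1$ free indices, the chain rule yields
$$\mathbb E\langle R(e_i),\nabla^lF(\Phi)\rangle=\langle\mathbb ER(e_i),\mathbb E\nabla^lF(\Phi)\rangle+\mathbb E\langle(\mathcal DR+R\star v)(e_i),\nabla^{l+1}F(\Phi)\rangle.\tag{5}$$

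Let $\Lambda=\sqrt D$ and $\|R\|_*=\sum_j\Lambda^j\|[R]_j\|$. Every nonzero coefficient below has at least two indices, so this is well defined. Clearly $\|\mathcal DR\|_*\le\|R\|_*/\Lambda$.

The Hermite product formula expresses a product of terms of degrees $a$ and $b$ as a sum over $r$. The $r$-th term is a symmetrized $r$-fold contraction of degree $a+b-2r$, with coefficient $r!\binom ar\binom br\le(ab)^r/r!$. In $R\star v$ one further index is always contracted, and each factor keeps a free index. So Lemma 1 applies to every term, including $r=0$. Summing over $r$ gives
$$\|R\star v\|_*\le e^{pq/D}\,\Lambda^{-1}\|R\|_*\|\nabla v\|_*\qquad(\deg R\le p,\ \deg v\le q).\tag{6}$$

**Step 2 (Recursion).** We take $v=\sum_{n=2}^Dv_n$, where $v_n=\sum_{l=1}^{n-1}\langle V_{n,l},H_l\rangle$ and each $V_{n,l}$ is a fully symmetric $(l+1)$-tensor. Put
$$M_n=\mathcal Dv_n+\nabla v_n=\sum_l(l+1)\langle V_{n,l},H_{l-1}\rangle.$$
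Define $R_n^{(l)}$ for $2\le n\le D$, and $B_n^{(l+1)}$ for $2\le n\le2D$, by
$$B_n^{(l+1)}=\sum_{\substack{p+q=n\\2\le p,q\le D}}R_p^{(l)}\star v_q\quad(l\ge0),$$
$$R_n^{(0)}=v_n,\qquad R_n^{(1)}=M_n+B_n^{(1)},\qquad R_n^{(l+1)}=\mathcal DR_n^{(l)}+B_n^{(l+1)}\quad(l\ge1).$$
By induction, $\deg R_n^{(l)}\le n-1-l$ and $\deg B_n^{(k)}\le n-3-k$. In particular, $R_n^{(l)}=0$ for $l\ge n$, and $B_n^{(k)}=0$ for $k>D$.

Unrolling the recursion gives, for $1\le l<n$,
$$\mathbb ER_n^{(l)}=(l+1)V_{n,l}+U_{n,l},\qquad U_{n,l}=\sum_{k=1}^l[B_n^{(k)}]_{l-k}.$$
The tensor $U_{n,l}$ involves only the $v_p$ with $p<n$. We may therefore define, successively in $n$,
$$(l+1)V_{n,l}=-\mathbf 1_{l=n-1}\,c_l-\operatorname{Sym}U_{n,l},\tag{7}$$
where $\operatorname{Sym}$ symmetrizes all indices. The coefficient tensors needed for $n\le D$ have at most $D$ indices, which gives the stated operation count.

**Step 3 (The identity).** Start from
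$$\mathbb E[\Phi_iF(\Phi)]=\mathbb E\partial_iF(\Phi)+\mathbb E[v_iF(\Phi)]+\sum_b\mathbb E[\partial_iv_b\,\partial_bF(\Phi)].$$
Apply (5) repeatedly to the terms of order $n\le D$, and leave each term of order $n>D$ untouched once it appears. This gives (4) with $O_k=\sum_{n>D}B_n^{(k)}$, and with $\sum_{n\le D}\mathbb ER_n^{(l)}$ in place of $-c_l$.

Let $\operatorname{Sym}'$ symmetrize all indices except the first. Only $\operatorname{Sym}'\mathbb ER_n^{(l)}$ matters in this identity. We claim that it is fully symmetric.

To see this, run the same expansion without truncation for $\Phi_t=g+\sum_nt^nv_n$ and a polynomial $F$. It terminates, giving
$$\mathbb E[\Phi_{t,i}F(\Phi_t)]=\sum_l\langle E_l(t)(e_i),\mathbb E\nabla^lF(\Phi_t)\rangle.$$
For $2\le n\le D$, the coefficient of $t^n$ in $E_l(t)$ is $\mathbb ER_n^{(l)}$. Now take $F=\langle A_l,B\rangle$, using the polynomials $A_l$ of the centered vector $\Phi_t(G)$. By (3),
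$$\operatorname{Sym}'E_l(t)=\Gamma_{l+1}(\Phi_t(G))/l!.$$
This is fully symmetric for every $t$, which proves the claim.

Consequently $\operatorname{Sym}'U_{n,l}=\operatorname{Sym}U_{n,l}$. By (7), $\operatorname{Sym}'\mathbb ER_n^{(l)}=-\mathbf 1_{l=n-1}c_l$. This proves (4) and the congruence in Algorithm 1.

**Step 4 (Bounds).** Put $w_n=e^{n^2/(2D)}$, so that $w_pw_qe^{pq/D}=w_{p+q}$. Define
$$\beta_n=\frac D{w_n}\sum_{k\ge1}\Lambda^{k-1}\|B_n^{(k)}\|_*\quad(n\le 2D),\qquad x_n=\delta^n+2\beta_n\quad(2\le n\le D).$$
By the definition of $U_{n,l}$, we have $\sum_l\Lambda^{l-1}\|U_{n,l}\|\le w_n\beta_n/D$. Also $\Lambda^{n-2}\|c_{n-1}\|\le\delta^n/D$. Thus (7) gives
$$\|M_n\|_*\le w_n(\delta^n+\beta_n)/D.$$
Both $\|\nabla v_n\|_*$ and $\Lambda^{-1}\|v_n\|_*$ are at most $\|M_n\|_*$. Unrolling the recursion once more,
$$\|\nabla v_n\|_*\le\frac{w_nx_n}D,\qquad\Lambda^{l-1}\|R_n^{(l)}\|_*\le\frac{w_nx_n}D\quad(l\ge0).$$
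By (6), $\Lambda^l\|R_p^{(l)}\star v_q\|_*\le w_{p+q}x_px_q/D^2$. At most $D$ values of $l$ contribute, so
$$\beta_n\le\sum_{\substack{p+q=n\\2\le p,q\le D}}x_px_q.\tag{8}$$

Let $y_N=\sum_{n=2}^Nx_n(4\delta)^{-n}$, with $y_1=0$. By (8), $y_N\le\frac1{12}+2y_{N-1}^2$. Induction gives $y_D\le\frac14$. A second use of (8) then gives
$$\sum_{n>D}\beta_n(4\delta)^{-n}\le\tfrac1{16}.$$

For $j<2D$ we have $j!\le(\frac{j+1}2)^j\le D^j$. Hence a polynomial $R$ of degree below $2D$ satisfies
$$\|R(e_i)\|_2\le\sum_j\sqrt{j!}\,\big|[R]_j(e_i)\big|\le\|R\|_*.$$
Finally, $\sqrt{k!}\le\Lambda^k$ for $k\le D$, and $w_n\le e^n$ for $n\le2D$. Therefore
$$\sum_k\sqrt{k!}\,\|O_k(e_i)\|_2\le\frac\Lambda D\sum_{n=D+1}^{2D}w_n\beta_n\le\tfrac1{16}(4e\delta)^{D+1}.\qquad∎$$

### B.3 From the identity to total variation

The vector $\tilde X$ has Poincaré constant at most $s^2=2\kappa/\sigma^2$, and $(4e\delta)^2\le240\kappa D/\sigma^2$. We may assume $4e\delta\le1$, since otherwise (1) is trivial.

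Put $W=\tilde X+\Phi(G)$ and $W'=(W+G')/\sqrt2$, so that $X+T=\sigma W'$. Fix $f\in C_c^\infty(\mathbb R^m)$ and let $F(w)=\mathbb Ef((w+G')/\sqrt2)$. Then
$$\nabla^kF(w)=\mathbb E\big[f((w+G')/\sqrt2)\,H_k(G')\big].$$
Bessel's inequality gives $\|\nabla^kF(W)\|_2\le\sqrt{k!}\,\|f(W')\|_2$.

Apply (2) conditionally on $G$, apply (4) conditionally on $\tilde X$, and add. The terms containing $c_l$ cancel. By Cauchy–Schwarz,
$$\big|\mathbb E[W_iF(W)-\partial_iF(W)]\big|\le\Big(\delta^{D+1}+\tfrac1{16}(4e\delta)^{D+1}\Big)\|f(W')\|_2\le(4e\delta)^{D+1}\|f(W')\|_2.\tag{9}$$

Let $h$ be the density of $W'$ relative to the standard Gaussian. It is smooth and positive. Integrating by parts, first against the law of $W'$ and then in $G'$,
$$\mathbb E[(f\,\partial_i\log h)(W')]=\mathbb E[W_i'f(W')-\partial_if(W')]=\tfrac1{\sqrt2}\mathbb E[W_iF(W)-\partial_iF(W)].$$
Taking the supremum over $f$ and summing over $i$ gives
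$$\mathbb E|\nabla\log h(W')|^2\le\tfrac m2(4e\delta)^{2D+2}.$$
By the Gaussian log-Sobolev and Pinsker inequalities, $\mathrm{TV}(W',G)^2$ is at most a quarter of this quantity. This proves (1).

For the exponential bound, take $D=\lfloor\sigma^2/(240e^2\kappa)\rfloor$. If $D\ge1$, then (1) is at most $\sqrt m\,e^{-(D+1)}\le\sqrt m\,e^{-\sigma^2/(1800\kappa)}$. Otherwise the claimed bound exceeds 1.

**The converse.** Let $X$ be uniform on the cube. Conditionally on $T$, the signs of $\cos\pi(X_i+T_i)$ are independent and fair. Under $\sigma G$ the corresponding signs are independent with mean
$$\mu=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}e^{-(2j+1)^2\pi^2\sigma^2/2}\ge\frac8{3\pi}e^{-\pi^2\sigma^2/2}.$$
The distance between $m$ fair signs and $m$ independent signs of mean $\mu$ is at least $c\min\{1,\mu\sqrt m\}$. ∎

## Appendix C: Proofs of the Remaining Results

### C.1 Theorem 2

Let $\varepsilon'=\varepsilon/3$ and
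$$\sigma^2=480\,\kappa D\,(m/\varepsilon'^2)^{1/(D+1)},\qquad a=\big\lceil\sigma\sqrt{2\log(2m/\varepsilon')}\big\rceil.$$
Apply Theorem 1 to $S+\sqrt\kappa G''$, and absorb $\sqrt\kappa G''$ into the noise. We obtain an independent $T^\circ$ with $\mathrm{TV}(S+T^\circ,\sigma G)\le\varepsilon'$.

Since $\Pr(\|\sigma G\|_\infty>a)\le\varepsilon'$, we have $T^\circ\in[-a-1,a]^m$ except with probability $2\varepsilon'$. On that event set $T=\lfloor T^\circ\rfloor+(a+1)\mathbf 1$, and otherwise set $T=0$.

The budget is $2a+1$. Because $S$ is integral, $S+T$ is within $3\varepsilon'$ of the law $\nu$ of $\lfloor\sigma G\rfloor+(a+1)\mathbf 1$. ∎

### C.2 Theorem 3

**(a)** We may assume that $T$ is integral. Let $\tau=2\min\{\varepsilon,m^{-1/2}\}$ and $k=\min\{K,\lfloor\frac1{16}\log(1/\tau)\rfloor\}$. Since $\log(1/\tau)\ge L/3-1$, it suffices to prove $b\ge ck-C$. We may assume $k\ge1$.

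For $y\le k$ let $\theta_y=(1+y/k)/8$. Give class $y$ independent attributes, each present with probability $1/(1+\theta_y)$. Any further classes repeat class 1. Then $\mathbb E(-\theta_y)^{S_i}=0$ in class $y$.

For $x\in\mathbb N^m$ put $g_x(z)=\frac1m\sum_iz^{x_i}$. Take $x=S+T$ in class $y$. Conditioning on $T$ shows that $g_x(-\theta_y)$ has mean zero and variance at most $1/m$. By balance, when $x$ is instead drawn from the cured class 1,
$$|\mathbb Eg_x(-\theta_y)|\le2\varepsilon,\qquad\Pr\big(|g_x(-\theta_y)|>2/\sqrt m\big)\le\tfrac12.$$
Choose $g=\mathbb Eg_x$ if $\varepsilon\le m^{-1/2}$, and a suitable realization $g_x$ otherwise. In both cases $g$ is a probability generating function with mean at most $b+1$. Also $|g|\le\tau$ at $J\ge k/2$ of the points $-\theta_y$.

These points lie in $[-\frac14,0]$ and are at least $1/(8k)$ apart. Interpolate $g$ at them and evaluate at $\frac14$. The Lagrange polynomial is at most
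$$\tau\sum_{j=1}^J\frac{(4k)^{J-1}}{(j-1)!\,(J-j)!}=\tau\frac{(8k)^{J-1}}{(J-1)!}\le\tau e^{8k}\le e^{-8k}.$$
Since $|g|\le1$ on the unit disc, Cauchy's estimate gives $|g^{(J)}|/J!\le(4/3)^J$ on $[-\frac14,\frac14]$. The interpolation remainder is thus at most $(2/3)^J$. Jensen's inequality now gives
$$4^{-(b+1)}\le g(1/4)\le2\,(2/3)^{k/2},$$
so $b\ge ck-C$.

**(b)** Take $n=\lfloor m/(D+1)\rfloor$ disjoint blocks $I_1,\dots,I_n$ of size $D+1$, and put $\psi_j(x)=\prod_{i\in I_j}(2x_i-1)$. For $u\in\{\pm1\}^n$, let $P_u$ have density $\prod_j(1+\frac12u_j\psi_j)$ relative to the uniform law on $\{0,1\}^m$. By Appendix A, these laws are $C$-regular. Their moments up to order $D$ equal those of the uniform law.

Let class 1 have law $P_u$ and let class 2 be uniform. The rule returns the same $(Q_1,Q_2)$ for every $u$. Draw $u$ uniformly and consider the statistic $\sum_ju_j\psi_j(S+T)$.

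Conditionally on $T$, its terms are independent and bounded by $(2b+1)^{D+1}$. In class 1,
$$\mathbb E[\psi_j(S+T)\mid u,T]=\prod_{i\in I_j}2T_i+\tfrac12u_j,$$
so each term has conditional mean $\frac12$. In class 2 each term has conditional mean 0.

By Chebyshev's inequality, thresholding at $n/4$ errs with probability at most $16(2b+1)^{2D+2}/n$ in each class. Averaging the balance condition over $u$ gives $\varepsilon\ge1-32(2b+1)^{2D+2}/n$, which implies the claim.

**(c)** We use Hadamard test directions, as Dwork and Yekhanin (2008) do for privacy. Work in the first $r$ coordinates, and index the classes by the rows $h$ of a Hadamard matrix. In class $h$, let $S=(\mathbf 1\pm h)/2$ with a fair sign.

The two values of $h\cdot S$ differ by $r$. Let $x_0$ be the center of $[0,b+1]^r$. The event $|h\cdot(x-x_0)|\ge r/2$ has probability at least $\frac12$ in the cured class $h$. It therefore has probability at least $\frac14$ in any fixed cured class. In that class,
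$$\frac{r^3}{16}\le\sum_h\mathbb E\big(h\cdot(x-x_0)\big)^2=r\,\mathbb E|x-x_0|^2\le\frac{r^2(b+1)^2}4.\qquad∎$$

### C.3 Corollary 1

Consider the ideal law in which the pattern is drawn from $\nu$ independently of $(Z,Y)$. Define $f\circ\rho$ arbitrarily on patterns with negative entries. Under this law $\eta(Z)$ is the Bayes predictor, so the excess risk of $f$ equals $\mathrm{dev}(f)$. The cured training law is within $\varepsilon$ of the ideal law, and the loss lies in $[0,1]$. Hence $\mathrm{dev}(f)\le\Delta+2\varepsilon$ under the ideal law.

In case (i), the cured test law is also within $\varepsilon$ of the ideal law, which gives the claim.

In case (ii), insert $T\sim\nu$, replacing it by 0 if it falls outside $\{0,\dots,b\}^m$. The replacement has probability at most $\varepsilon$. Without it, and conditionally on $(Z,Y,S)$, the pattern is the shifted rounding of $S+\sigma G$. The likelihood ratio of $S+\sigma G$ to $\sigma G$ has second moment $e^{|S|^2/\sigma^2}\le2$. Cauchy–Schwarz finishes the proof. ∎

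### C.4 Corollary 2

Let $\varepsilon'=\varepsilon/8$. The vector $X=S+\xi+\sqrt{2\kappa}\,G''$ has Poincaré constant at most $4\kappa$. Choose $\sigma$ so that (1), with constant $16\kappa$, equals $\varepsilon'$. Put $s^2=8\kappa/\sigma^2$, and define $a$ as in C.1.

**Estimation.** By the exponential tails, the mixed moments of $X/\sqrt\kappa$ of order at most $2D$ are bounded by $(CD)^{2D}$. Each cumulant entry is a sum of at most $D^D$ products of moments, with coefficients at most $D!$. Chebyshev's inequality and a union bound show that the stated sample size gives, with probability at least $1-\beta$,
$$\|\hat c_l-c_l\|\le\varepsilon's^{l+1}/\sqrt m\qquad(1\le l<D),$$
together with a centering error of at most $\varepsilon's/\sqrt m$ in each coordinate of $\tilde X$.

Proposition 1 applies to the $\hat c_l$ with $2s$ in place of $s$. The imperfect cancellation adds at most
$$\frac{\varepsilon'}{\sqrt m}\sum_{l=0}^{D-1}\sqrt{l!}\,s^{l+1}\le\frac{\varepsilon'}{\sqrt m}$$
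to the constant in (9). We thus obtain an independent $T_y$ with $\mathrm{TV}(S+\xi+T_y,\sigma G)\le2\varepsilon'$.

**Removing the score noise.** Theorem 1 also provides an independent $T_\xi$ with $\mathrm{TV}(\xi+T_\xi,\sigma G')\le\varepsilon'$. We use it only in the analysis. With all summands independent,
$$S+T_y+\sigma G'\;\approx_{\varepsilon'}\;S+T_y+\xi+T_\xi\;\approx_{2\varepsilon'}\;\sigma G+T_\xi,$$
where $\approx$ denotes closeness in total variation. The last law does not depend on $y$, so we insert $T_y+\sigma G'$.

**Budget.** Suppose some coordinate of $T_y$ exceeds $a+1+2\sqrt\kappa$ in absolute value. Since $\operatorname{Var}\xi_i\le\kappa$, the same coordinate of $S+\xi+T_y$ exceeds $a$ in absolute value with conditional probability at least $\frac34$. The first event therefore has probability at most $4\varepsilon'$. Also $\|\sigma G'\|_\infty\le a$ except with probability $\varepsilon'$. Rounding, shifting and truncating as in C.1 gives budget $O(a)$ and total error at most $8\varepsilon'=\varepsilon$. ∎
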